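# How Few Features Can Structured SUMCOR Multiview Canonical Correlation Analysis Select?

Claude

*Autonomous unpublished manuscript*

*Abstract*— Structured sum-of-correlations (SUMCOR) canonical correlation analysis selects features by penalizing the rows of $K$-column loading matrices. Its whitening constraints prevent the loadings from shrinking to zero, so some features survive any amount of regularization. We determine how many, in the worst case over generic data. The answer is exactly $K(K+1)/2$ per view for the $\ell_{2,1}$ penalty and exactly $K^2-K+1$ for the $\ell_1$ penalty. The upper bounds do not depend on the numbers of samples, features or views, and they hold at every local minimizer once the regularization weight passes an explicit threshold. The lower bounds hold on open sets of data, at every global minimizer and for every weight. For all $K$ above an absolute constant, these two are the only $\ell_{p,1}$ penalties, $1\le p\le\infty$, that admit any such bound. Each of the others can keep all features of arbitrarily large views along the entire regularization path.

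*Index Terms*— Canonical correlation analysis, SUMCOR, feature selection, mixed norms, regularization path, representer theorem

## I. INTRODUCTION

Canonical correlation analysis (CCA) [1] finds correlated low-dimensional representations of two views of the same entities, and SUMCOR [2] extends it to many views. In fields such as genomics, the list of features that enter these representations is often the main output, and it is shortened by a sparsity penalty [3]. Kanatsoulis, Fu, Sidiropoulos and Hong [4] gave a scalable algorithm for penalized SUMCOR that retains the exact whitening constraints, and used it with the $\ell_1$ and $\ell_{2,1}$ penalties. Their framework accepts any penalty with a tractable proximal operator, which includes the $\ell_{\infty,1}$ norm of [5].

A user who obtains too many features will increase the regularization weight. For the lasso this eventually empties the model. In structured SUMCOR, $K$ uncorrelated components need at least $K$ features, and one might expect the path to end there. This raises a question that, to our knowledge, has not been asked: *how few features can the user be sure of reaching?* We call this number the sparsity floor and write $N_p(K)$ for its value under the $\ell_{p,1}$ penalty.

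**Contributions** We prove that, for an absolute constant $K_0$,

$$N_p(K)=\begin{cases}K^2-K+1,&p=1,\\ K(K+1)/2,&p=2,\\ \infty,&p\notin\{1,2\},\ K\ge K_0.\end{cases}$$

The result has three parts.

• **Dimension-Free Upper Bounds.** For $p=1,2$, every local minimizer obeys the stated bound beyond an explicit weight. Global optimality is not needed.

• **Sharpness Along the Whole Path.** On open sets of data, no weight gives a sparser global minimizer, although $K$ features per view would give almost perfect correlation. For large $K$, the $\ell_1$ floor is nearly twice the number of whitening constraints.

• **Failure of All Other Mixed Norms.** Every other exponent, however close to 1 or 2, can fail to discard a single feature. For $2<p<\infty$ this happens for every $K\ge5$.

## II. BACKGROUND

### A. Structured SUMCOR

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be views of rank at least $K$, with $I\ge2$. For a matrix $Q$ with rows $u_m^T$, put $r(Q)=\|Q\|_{p,1}=\sum_m\|u_m\|_p$. Problem (10) of [4], with a common weight $\lambda>0$, is

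$$\min_{\{Q_i\}}\ \frac12\sum_{i<j}\|X_iQ_i-X_jQ_j\|_F^2+\lambda\sum_i r(Q_i)\quad\text{s.t. } Q_i^TX_i^TX_iQ_i=I_K\ \ \forall i. \tag{1}$$

A feature is *kept* if its row in $Q_i\in\mathbb R^{M_i\times K}$ is nonzero. We also use the single-view problem

$$\min_Q\ r(Q)\quad\text{s.t. } Q^TX^TXQ=I_K. \tag{2}$$

Both problems have minimizers by coercivity. They depend only on inner products between features, so all examples below can be centered at the price of one extra sample. We write $x_m$ for the columns of $X$, $q_k$ for those of $Q$, and $\|Q\|_1=\|Q\|_{1,1}$.

### B. The Sparsity Floor

**Definition 1** *$N_p(K)$ is the least $N\le\infty$ with the following property. For all $I\ge2$, $L\ge2K$, $M_i\ge K$ and Lebesgue-almost all views, there are a weight $\lambda>0$ and a global minimizer of (1) that keeps at most $N$ features in each view.*

The weight may depend on the data, so a lower bound on $N_p(K)$ applies to every tuning rule.

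### C. Challenges and Prior Art

The lasso generically keeps at most as many features as there are samples [6]. Representer theorems [7] extend such bounds to convex penalties under linear constraints. Applied to (1) with $X_iQ_i$ fixed, they give a minimizer with at most $LK$ features per view. Similarly, the $\ell_1$-minimal right inverse of a generic wide matrix with $L$ rows has exactly $L$ nonzeros per column [8]. These counts grow with $L$.

The closest work is that of Li, Wang, Zhang and Bai [9, Sec. 5]. They study large $\ell_{2,1}$ weights under the constraint $Q^TQ=I_K$, where the limiting minimizers have exactly $K$ nonzero rows. This is (2) with $p=2$ and uncorrelated features of unit variance. Chen and Huang [10] analyze how sparsity patterns intersect the same constraint set, with a view to Newton methods.

For $p=2$ and $L=K$, problem (2) reduces to a convex program, used for feature selection in [11]. Such programs are tied to A-optimal design [12], where the support bound $K(K+1)/2$ is classical [13]. Our lower bound for $p=2$ belongs to this setting and uses scalable frames [14], [15].

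Outside these cases, the curvature of the constraint matters. We will see that it can favor either sparse or dense solutions.

## III. UPPER BOUNDS

### A. First Attempt: Counting Constraints

As $\lambda\to\infty$, problem (1) separates into copies of (2), each with $K(K+1)/2$ scalar constraints. If these were linear, Carathéodory's theorem would bound the floor by $K(K+1)/2$ for every $p$.

To see what this argument misses, suppose $G$ and $G+\Delta$ both have orthonormal columns. Then $G^T\Delta+\Delta^TG=-\Delta^T\Delta$, so for every symmetric $\Lambda$,

$$\langle G\Lambda,\Delta\rangle=-\tfrac12\mathrm{Tr}(\Delta\Lambda\Delta^T). \tag{3}$$

When $\Lambda$ is the Lagrange multiplier, (3) is the contribution of the curvature to the change in cost. If $\Lambda\succ0$, motion along a face of the penalty is rewarded, which pushes minimizers toward smaller supports. An indefinite multiplier can instead stabilize a large support.

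### B. The $\ell_{2,1}$ and $\ell_1$ Penalties

Fix a local minimizer of (1) and a view $i$, and drop the index $i$. Put $G=XQ$ and $\kappa=\max_m\|x_m\|_2$. On the feasible set of (2), $Q$ locally minimizes

$$\phi(Q)=r(Q)-\langle XQ,B\rangle,\qquad B=\frac1\lambda\sum_{j\ne i}X_jQ_j,\qquad \|B\|_2\le\beta:=\frac{I-1}{\lambda}.$$

**Proposition 1** *Let $p=2$. For almost every $X$, if $\lambda>(I-1)\kappa^2\|X^\dagger\|_{2,1}$, then every local minimizer of (1) keeps at most $K(K+1)/2$ features of $X$.*

*Proof:* By convexity, $Q$ minimizes $r$ on $\{Q':XQ'=G\}$. Hence $r(Q)\le r(X^\dagger G)\le\|X^\dagger\|_{2,1}$. Moreover, some matrix $W$ satisfies $W^Tx_m=u_m/\|u_m\|_2$ on the set $S$ of kept features.

Let $C=\sum_{m\in S}u_mu_m^T/\|u_m\|_2$. For a unit vector $v$,

$$1=\|XQv\|_2^2\le\kappa^2\Big(\sum_m|u_m^Tv|\Big)^2\le\kappa^2\,r(Q)\,v^TCv.$$

Thus $C\succ\beta I_K$.

Suppose $|S|>K(K+1)/2$. Then there is $t\ne0$, supported on $S$, such that $H=X\,\mathrm{diag}(t)Q$ makes $G^TH$ skew-symmetric. The curve

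$$Q(\tau)=(Q+\tau\,\mathrm{diag}(t)Q)\,T_\tau,\qquad T_\tau=(I_K+\tau^2H^TH)^{-1/2},$$

is feasible. For small $\tau$, the average of $\phi(Q(\tau))$ and $\phi(Q(-\tau))$ equals

$$\phi(QT_\tau)=\phi(Q)-\frac{\tau^2}2\mathrm{Tr}\big(H(C-G^TB)H^T\big)+O(\tau^4).$$

Local minimality forces $H=0$, that is, $\sum_{m\in S}t_m\|u_m\|_2\,x_mx_m^TW=0$.

Put $\hat x_m=x_m/\|x_m\|_2$. The last equation makes $W$ a critical point of the map $W\mapsto(\|W^T\hat x_m\|_2^2)_{m\in S}$, with critical value $(\|x_m\|_2^{-2})_{m\in S}$. For fixed directions $\hat x_m$ and each $S$, Sard's theorem confines such column lengths to a null set. Fubini's theorem finishes the proof. ∎

For $p=1$ the multiplier can be indefinite, but its $2\times2$ principal blocks can be controlled.

**Proposition 2** *Let $p=1$, and suppose that any $2K$ or fewer columns of $X$ are linearly independent. Let $\theta<1$ be the largest cosine between the spans of two disjoint sets of $K$ columns, with $\theta=0$ if no such sets exist. If*

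$$\lambda>(I-1)\,\kappa\,\frac{1+\theta}{1-\theta},$$

*then every local minimizer of (1) keeps at most $K^2-K+1$ features of $X$.*

*Proof:* Let $S_k$ be the support of $q_k$. Since $\|Xq_k\|_2=1$, we have $\|q_k\|_1\ge1/\kappa>\beta$. So column $k$ contributes a positive amount $\alpha_k$ to $\phi$.

First, we vary one column. Suppose $d\ne0$ is supported on at most $K+1$ elements of $S_k$ and $G^TXd=0$. Then $Xd\ne0$, and replacing $q_k$ by $(q_k+\tau d)(1+\tau^2\|Xd\|_2^2)^{-1/2}$ preserves feasibility. For small $\tau\neq0$, the new contribution averaged over $\pm\tau$ is $\alpha_k(1+\tau^2\|Xd\|_2^2)^{-1/2}<\alpha_k$, a contradiction. Therefore $|S_k|\le K$ and $G^TX_{S_k}$ is injective.

Second, we bound the multiplier. The constraint map has a surjective derivative, so there are a symmetric $\Lambda$ and $Z\in\partial\|Q\|_1$ with $Z=X^T(G\Lambda+B)$. Then $\Lambda=Q^TZ-G^TB$. For $k\ne l$ and $a=\min(\|q_k\|_1,\|q_l\|_1)$, this formula and the symmetry of $\Lambda$ give

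$$\Lambda_{kk},\Lambda_{ll}\ge a-\beta,\qquad|\Lambda_{kl}|\le a+\beta.$$

Third, we vary two columns. Suppose $S_k$ and $S_l$ are disjoint and both have size $K$. The $2K$ nonzero entries of $q_k,q_l$ occur in $2K-1$ constraints. The Jacobian of these constraints is surjective because $G^TX_{S_k}$ and $G^TX_{S_l}$ are invertible. So there is a smooth feasible curve $Q(\tau)$ through $Q$ that moves only these entries and has $H=XQ'(0)\ne0$.

Signs are locally constant on this curve, so (3) gives

$$\phi(Q(\tau))-\phi(Q)=\langle G\Lambda,XQ(\tau)-G\rangle=-\frac{\tau^2}2\mathrm{Tr}(H\Lambda H^T)+o(\tau^2).$$

Only columns $k$ and $l$ of $H$ can be nonzero, and they lie in the spans of $X_{S_k}$ and $X_{S_l}$. Hence

$$\mathrm{Tr}(H\Lambda H^T)\ge\big(a-\beta-\theta(a+\beta)\big)\|H\|_F^2>0,$$

which contradicts local minimality.

Any two supports of size $K$ therefore intersect. List the supports by decreasing size. The first contributes at most $K$ features, and each later one contributes at most $K-1$ new features. The total is at most $K+(K-1)^2=K^2-K+1$. ∎

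## IV. SHARPNESS ANALYSIS

We first show that one example for (2) yields an open set of examples for (1), valid for all weights at once.

**Lemma 1** *(a) If $X^{(n)}\to X$ and $\mathrm{rank}\,X\ge K$, then minimizers of (2) for $X^{(n)}$ are bounded for large $n$, and their limit points are minimizers for $X$.*

*(b) Suppose every minimizer of (2) for $X_0\in\mathbb R^{L_0\times M_0}$ keeps at least $N$ features. Let $I\ge2$, $L\ge L_0$ and $M\ge\max(L,M_0)$. On a nonempty open subset of $(\mathbb R^{L\times M})^I$, every global minimizer of (1), for every $\lambda>0$, keeps at least $N$ features in each view.*

*Proof:* (a) Let $Q^*$ be a minimizer for $X$. The matrices $Q^*(Q^{*T}X^{(n)T}X^{(n)}Q^*)^{-1/2}$ are feasible for $X^{(n)}$ and tend to $Q^*$. So the optimal costs are at most $r(Q^*)+o(1)$, and feasibility passes to the limit.

(b) Pad $X_0$ with zeros to size $L\times M$. A nonzero row stays nonzero under small perturbations. By (a), we can therefore perturb the padded matrix to an $X$ of full row rank whose minimizers all keep at least $N$ features. Let $Q^*$ be one of them.

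Take any views $X_i^{(n)}\to X$ and any weights $\lambda_n>0$. The matrices

$$Q^*+(X_i^{(n)})^\dagger(X-X_i^{(n)})Q^*$$

tend to $Q^*$ and produce the same components $XQ^*$ in every view. They are thus feasible and make the first term of (1) vanish. Global minimizers consequently satisfy $\sum_ir(Q_i^{(n)})\le I\,r(Q^*)+o(1)$, whatever $\lambda_n$ is. Every limit point then consists of minimizers of (2) for $X$. So a neighborhood of $(X,\dots,X)$ has the stated property. ∎

In a small such neighborhood, any fixed $K$ independent features of $X$ give almost perfect correlation. The additional features are kept because of the penalty.

**Proposition 3** *For $p=2$, there is an $X$ for which every minimizer of (2) keeps $K(K+1)/2$ features.*

*Proof:* Let the $x_m$ be unit vectors in $\mathbb R^K$ that are *scalable*, meaning that $\sum_md_mx_mx_m^T=I_K$ for some $d\ge0$. For feasible $Q$, the matrix $G=XQ$ is orthogonal, and

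$$K=\mathrm{Tr}(G^TXQ)=\sum_mx_m^TGu_m\le r(Q).$$

The choice $u_m=d_mx_m$ attains equality. Every minimizer therefore has $u_m=\|u_m\|_2G^Tx_m$, and $G=XQ$ becomes $\sum_m\|u_m\|_2\,x_mx_m^T=I_K$.

Now identify $\mathbb R^K$ with $\mathbf 1^\perp\subset\mathbb R^{K+1}$ and take the $K(K+1)/2$ features $(e_a-e_b)/\sqrt2$, $a<b$. Comparing off-diagonal entries shows that their unique scaling is $d\equiv2/(K+1)$. ∎

This behavior is typical in a noiseless factor model. Let $X_i=SA_i$, where $S$ has $K$ orthonormal columns and $A_i$ has $M$ independent, uniformly random unit columns. Such columns are scalable with probability zero if $M<K(K+1)/2$, and with probability tending to one as $M\to\infty$ [15]. When all $A_i$ are scalable, the choice above gives $X_iQ_i=S$ in all views at minimal penalty. Almost surely on that event, every global minimizer of (1), for every $\lambda$, keeps at least $K(K+1)/2$ features per view.

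**Proposition 4** *For $p=1$, there is an $X$ for which every minimizer of (2) keeps $K^2-K+1$ features.*

The construction is explicit and is given in Appendix A. For $K\ge3$, its multiplier is indefinite, and its minimizer lies in the interior of a face of the penalty along which feasible motion is possible.

## V. OTHER MIXED NORMS

Call $v\in\mathbb R^K$ *cheap* for $Q$ if

$$r\big(Q(I_K+\sigma vv^T)\big)<r(Q)\quad\text{for some }\sigma>0. \tag{4}$$

For fixed $\sigma$, this is an open condition on $(Q,v)$. By convexity, it persists for all smaller $\sigma>0$.

For $A\in\mathbb R^{n\times K}$, let $F(A)=\min_Rr(AR)$ over orthogonal $R$, and call the minimizers *optimal rotations*. A *seed* is a pair $(A,v)$ with $A\in\mathbb R^{(K-1)\times K}$ such that, for every optimal rotation $R$, the vector $R^Tv$ is cheap for $AR$ and is a multiple of an extreme point of the $\ell_p$ ball.

There are no seeds for $p=2$, since the stretch in (4) shortens no row. There are none for $p=1$, since a stretch along a coordinate axis shrinks no entry. When a seed exists, the penalty prefers to average over noisy copies of a feature.

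**Lemma 2** *If a seed exists, then for every $M\ge K$ there is an $X$ with $M$ columns for which every minimizer of (2) keeps all $M$ features.*

*Proof:* Choose invertible $K\times K$ matrices $A^{(j)}$ whose first $K-1$ rows tend to $A$ and whose last row is $\epsilon_jv^T$, with $\epsilon_j\downarrow0$. Let $x_1,\dots,x_K$ be the columns of $(A^{(j)})^{-1}$ and put $n=M-K+1$. In $\mathbb R^K\times\mathbb R^n$, take the features $(x_m,0)$ for $m<K$ and the copies $(x_K,\delta e_l)$ for $l\le n$. Let $w_l^T$ be the row of $Q$ that belongs to copy $l$.

First let $\delta=0$. At a minimizer, summing the copy rows turns $Q$ into $A^{(j)}R_j$ for an optimal rotation $R_j$, and

$$\sum_lw_l=\epsilon_jR_j^Tv,\qquad\sum_l\|w_l\|_p=\epsilon_j\|R_j^Tv\|_p.$$

Take any sequence of minimizers with $j\to\infty$. Along a subsequence, $R_j$ tends to an optimal rotation $R$ of $A$, the minimizer tends to $AR$ padded with zero rows, and each $w_l/\epsilon_j$ converges. By extremality, these last limits are nonnegative multiples of $R^Tv$, and one of them is nonzero. Since (4) is open, we can fix a large $j$ such that every minimizer $Q$ at $\delta=0$ has a row $w_l$ that is cheap for $Q$.

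Now suppose there are minimizers $Q_\delta$ with a zero row along a sequence $\delta\downarrow0$. By Lemma 1(a), we may assume that they converge to a minimizer for $\delta=0$. For small $\delta$, the first $K-1$ rows of $Q_\delta$ are then nonzero, and some copy row $w_l$ satisfies (4) with a fixed $\sigma$. The zero row must belong to another copy $l'$.

Replace rows $l$ and $l'$ by $w_l/2$ each. The cost is unchanged, and the Gram matrix of the components becomes $I_K-\frac{\delta^2}2w_lw_l^T$. To restore feasibility, multiply on the right by its inverse square root, which is $I_K+\sigma_\delta w_lw_l^T$ with $0<\sigma_\delta\to0$. The new cost is $r(Q_\delta(I_K+\sigma_\delta w_lw_l^T))<r(Q_\delta)$, a contradiction. ∎

**Proposition 5** *There is an absolute constant $K_0$ such that seeds exist for all $p\in(1,\infty]\setminus\{2\}$ and $K\ge K_0$. For $2<p<\infty$, they exist for all $K\ge5$.*

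The proof is in Appendix B. We can now assemble the main result.

**Theorem 1** *For every $K\ge1$,*

$$N_1(K)=K^2-K+1,\qquad N_2(K)=K(K+1)/2.$$

*For every pair $(p,K)$ in Proposition 5, $N_p(K)=\infty$. More precisely, for such a pair and all $I\ge2$ and $M\ge K$, there is a nonempty open set of $M\times M$ views on which every global minimizer of (1), for every $\lambda>0$, keeps every feature.*

*Proof:* The upper bounds are Propositions 1 and 2, since the independence assumption holds almost everywhere when $L\ge2K$. The matching lower bounds follow from Propositions 3 and 4 and Lemma 1(b). For the last claim, take $X$ from Proposition 5 and Lemma 2, and apply Lemma 1(b) to $X_0=(X^TX)^{1/2}$. ∎

## VI. CONCLUSION

On generic data, tuning the weight can always reduce structured SUMCOR to $K(K+1)/2$ features per view under $\ell_{2,1}$ and to $K^2-K+1$ under $\ell_1$. Neither guarantee can be improved. For large $K$, no other $\ell_{p,1}$ norm has a dimension-free guarantee, which singles out the two penalties used in the experiments of [4]. These results concern the number of selected features and make no claim about their statistical relevance. We have not optimized $K_0$, and we leave open the remaining small values of $K$ for $p\notin\{1,2\}$.

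## APPENDIX A
## PROOF OF PROPOSITION 4

The case $K=1$ is trivial, so let $K\ge2$. Put

$$c=\frac{2K}{2K+1},\qquad\Lambda=(1+c)I_K-c\mathbf 1\mathbf 1^T,\qquad\bar e_k=e_k-\mathbf 1/K,$$

and define $y_k(a)=\sqrt K\,(a\bar e_k^T-\bar e_ka^T)$ for $a\in\mathbb R^K$. Let

$$\mathcal A_1=\{a:a_1=0\},\qquad\mathcal A_k=\{a:a_k=0,\ \mathbf 1^Ta=0\}\quad(k\ge2).$$

In each $\mathcal A_k$, choose a full-dimensional simplex with centroid $0$. The features of group $k$ are

$$\big(e_k+\epsilon a+\epsilon c(\mathbf 1^Ta)e_k,\ \ \epsilon\,y_k(a)\big)\in\mathbb R^K\times\mathbb R^{K\times K},$$

where $a$ runs over the vertices of that simplex. There are $K+(K-1)^2$ features in total. For $\epsilon>0$, those of group $k$ are linearly independent, have mean $(e_k,0)$, and lie in

$$\mathcal V_k=\{(te_k+a,\ y_k(a)):t\in\mathbb R,\ a\in\mathcal A_k\}.$$

This space does not depend on $\epsilon$.

Let column $k$ of $Q_0$ average group $k$. Then $G_0=XQ_0$ has columns $(e_k,0)$, so $Q_0$ is feasible and has cost $K$. We claim that, for small $\epsilon$, it is the only minimizer up to signed column permutations.

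Suppose there are other minimizers $Q$ along a sequence $\epsilon\downarrow0$. At $\epsilon=0$, every feasible point has $XQ=G_0R$ with $R$ orthogonal, and costs at least $\|R\|_1\ge K$. Equality requires $R$ to be a signed permutation. By Lemma 1(a), we may therefore assume that $\Delta=XQ-G_0\to0$.

Let $Z=X^TG_0\Lambda$. By construction, $Z_{mk}=1$ if feature $m$ is in group $k$, and $Z_{mk}=-c+O(\epsilon)$ otherwise. Let $Q^{\rm off}$ be the part of $Q$ on positions of the second kind. For small $\epsilon$, (3) gives

$$K\ge\|Q\|_1\ge\langle Z,Q\rangle+\frac{1-c}2\|Q^{\rm off}\|_1=K-\frac12\mathrm{Tr}(\Delta\Lambda\Delta^T)+\frac{1-c}2\|Q^{\rm off}\|_1.$$

Thus

$$(1-c)\|Q^{\rm off}\|_1\le\mathrm{Tr}(\Delta\Lambda\Delta^T). \tag{5}$$

If $\Delta=0$, then $Q^{\rm off}=0$, and independence within groups gives $Q=Q_0$. So $\Delta\ne0$, and we may assume that $\Delta/\|\Delta\|_F\to H$.

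By (5), $\mathrm{Tr}(H\Lambda H^T)\ge0$. Also by (5), $XQ^{\rm off}=O(\|\Delta\|_F^2)$, so column $h_k$ of $H$ lies in $\mathcal V_k$. Feasibility makes $\Omega=G_0^TH$ skew-symmetric. Consequently

$$h_k=\big(\Omega e_k,\ y_k(\Omega e_k)\big),\qquad\Omega e_k\in\mathcal A_k,\qquad\Omega\ne0.$$

Columns $2,\dots,K$ of $\Omega$ have zero sum. Since $\mathbf 1^T\Omega\mathbf 1=0$, so does the first. Hence $\Omega\mathbf 1=0$ and $\Omega e_k\perp\bar e_k$, which yield

$$\sum_kh_k=(0,\,2\sqrt K\,\Omega),\qquad\|h_k\|^2=(2K-1)\|\Omega e_k\|_2^2.$$

It follows that

$$\mathrm{Tr}(H\Lambda H^T)=\big((1+c)(2K-1)-4cK\big)\|\Omega\|_F^2=-\|\Omega\|_F^2<0,$$

a contradiction. ∎

## APPENDIX B
## PROOF OF PROPOSITION 5

For finite $p$, we use the following criterion.

**Lemma 3** *Let $1<p<\infty$, $A\in\mathbb R^{(K-1)\times K}$ and $\|v\|_2=1$. Put $A_t=A(I_K-(1-t)vv^T)$. If $F(A_t)<F(A_0)$ for some $t>0$, then a seed exists.*

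*Proof:* The function $\psi(s)=F(A_s)$ is Lipschitz, so it has a negative derivative at some $s_0>0$. Let $R$ be any optimal rotation of $A_{s_0}$. The function $s\mapsto r(A_sR)$ is differentiable for $s>0$, because each row is either always zero or never zero there. It majorizes $\psi$ and agrees with it at $s_0$, so its derivative at $s_0$ is negative too. Since

$$A_sR=A_{s_0}R\,\big(I_K+(s/s_0-1)R^Tvv^TR\big),$$

the vector $R^Tv$ is cheap for $A_{s_0}R$. Every point of the $\ell_p$ sphere is extreme, so $(A_{s_0},v)$ is a seed. ∎

For the first two cases, split the $K$ coordinates into four blocks $B_0,\dots,B_3$ whose sizes differ by at most one. For $i=1,2,3$, let $a_i$ equal $1$ on $B_0\cup B_i$ and $-1$ elsewhere. Then $a=a_1+a_2+a_3$ equals $3$ on $B_0$ and $-1$ elsewhere.

### A. The Case $2<p<\infty$, $K\ge5$

Let $v$ be a unit vector whose four block sums all equal some $b>0$. It is orthogonal to each $a_i$. The derivative of $\|a-\eta v\|_p^p$ at $\eta=0$ is $-pb(3^{p-1}-3)<0$, so we can fix $\eta>0$ with $\|a-\eta v\|_p<\|a\|_p$.

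Let $A$ have rows $Wa_1,Wa_2,Wa_3,a-\eta v$, padded with zero rows, where $W>0$ is a scalar. Then $F(A)\le3WK^{1/p}+\|a-\eta v\|_p$. The matrix $A_0$ differs from $A$ only in having fourth row $a$.

For every orthogonal $R$, we have $\|R^Ta_i\|_p\ge K^{1/p}$, with equality only for sign vectors. If equality holds for all three, then $R^Ta$ has entries in $\{\pm1,\pm3\}$. Its Euclidean norm is that of $a$, so its $\ell_p$ norm is also that of $a$. By compactness, $F(A_0)-3WK^{1/p}\to\|a\|_p$ as $W\to\infty$. Lemma 3 thus applies for large $W$.

### B. The Case $p=\infty$

Let $A$ have rows $Wa_1,Wa_2,Wa_3$ and $a_4=a-\frac12\mathbf 1$, padded with zero rows, where $W\ge1$. We show that $(A,\mathbf 1)$ is a seed for a suitable $W$ and all large $K$. Write $\mathbb E$ for the average over coordinates. All implied constants are absolute.

For an optimal rotation $R$, put $y_i=R^Ta_i$ and $\gamma=\sum_{i\le3}(\|y_i\|_\infty-1)$, a sum of nonnegative terms. Comparison with $R=I_K$ gives

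$$W\gamma+\|y_4\|_\infty\le5/2. \tag{6}$$

In particular, all $y_i$ have bounded entries. For $i\le3$, let $s_i\in\{\pm1\}^K$ be a sign vector of $y_i$, and put $s=s_1+s_2+s_3$. Since $\mathbb Ey_i^2=1$,

$$\mathbb E|y_i-s_i|\le\mathbb E|y_i^2-1|=2\,\mathbb E(y_i^2-1)_+=O(\gamma).$$

Let $\pi=|B_0|/K\ge1/7$. Rotations preserve second moments, so

$$\mathbb Es^2=1+8\pi+O(\gamma),\qquad\mathbb E\big(\tfrac32s-y_4\big)^2=4\pi+O(\gamma). \tag{7}$$

By the first equation, $|s|=3$ on a fraction $\pi+O(\gamma)$ of the coordinates. On these coordinates, (6) gives $|\frac32s-y_4|\ge2+W\gamma$. Since $W\gamma\le5/2$, the second equation yields $\pi(2+W\gamma)^2\le4\pi+O(\gamma)$. Fixing $W$ to be a large absolute constant forces $\gamma=0$.

Now (7) is exact. It forces $y_4=\frac56s$ where $|s|=3$, and $y_4=\frac32s$ elsewhere. Thus $v'=R^T\mathbf 1=2(s-y_4)$ is a sign vector, hence extreme. Also, $y_4=\frac52v'$ on the coordinates where $|y_4|$ is largest.

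Multiplication by $I_K+(\sigma/K)v'v'^T$ adds $\sigma(a_i^T\mathbf 1/K)v'$ to $y_i$. Since $|a_i^T\mathbf 1|\le2$ for $i\le3$, for small $\sigma$ the cost changes by at most

$$\sigma\,(6W/K+6/K-1/2).$$

This is negative for $K>12(W+1)$.

### C. The Case $1<p\le3/2$

In this case and the next, put $\varepsilon=2-p$, $n=K-1$ and $\rho=\sqrt{1-1/n}$. Take $A=[I_n,0]$ and $v=(\mathbf 1_n,0)/\sqrt n$. For any orthogonal $R$, the matrix $U=A_0R/\rho$ has unit rows and zero column sums. Its $n-1$ nonzero singular values all equal $1/\rho$.

For a unit vector $u\in\mathbb R^K$, let $t$ be its largest magnitude, and let $y\in\mathbb R_+^n$ list its other magnitudes. Each $y_k$ is at most $2^{-1/2}$, so

$$\|u\|_p^p=1+\sum_k|u_k|^p(1-|u_k|^\varepsilon)\ge1+\frac\varepsilon4\|y\|_p^p. \tag{8}$$

A column $z$ of $U$ has zero sum, so $\|z\|_1\ge\sqrt2\|z\|_2\ge\sqrt2\rho\|z\|_2^2$. The rows of $U$ therefore have average $\ell_1$ norm at least $\sqrt2\rho$. For $K\ge3600$, the average of $\|y\|_1$ over the rows is at least $0.38$, and $\varepsilon K^\varepsilon\ge30$.

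Apply (8), the bound $\|y\|_p^p\ge K^{1-p}\|y\|_1^p$, and Jensen's inequality for the convex function $x\mapsto(1+\frac\varepsilon4K^{1-p}x^p)^{1/p}$. This gives

$$\Big(\frac{F(A_0)}n\Big)^p\ge\rho^2\Big(1+\frac{0.38^2\,\varepsilon K^\varepsilon}{4K}\Big)\ge\frac{K-2}{K-1}\Big(1+\frac{1.08}K\Big)>1.$$

Since $F(A_1)\le n$, Lemma 3 applies.

### D. The Case $3/2<p<2$

A threshold for $K$ that is uniform as $p\uparrow2$ needs a finer argument. Each row of $A_s$ has $\ell_p$ norm whose $p$th power is

$$\Big(1-\frac{1-s}n\Big)^p+(n-1)\Big(\frac{1-s}n\Big)^p.$$

The derivative at $s=0$ is $pn^{-p}\big((n-1)^{p-1}-(n-1)\big)<0$. By Lemma 3, it suffices to show that $R=I_K$ is optimal for $A_0$. For this rotation, each row of $U$ has $t=\rho$ and $y=y_*=(\tau,\dots,\tau,0)$, where $\tau=\rho/(n-1)$.

Below, implied constants are absolute, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $p$.

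*Step 1: an inequality for one row.* Regard $t=(1-\|y\|_2^2)^{1/2}$, $P=t^p+\|y\|_p^p$ and $f=P^{1/p}=\|u\|_p$ as functions of $y$. Let $\omega(x)=x^{-\varepsilon}-1$. On $(0,1]$,

$$\varepsilon\log(1/x)\le\omega(x)\le\varepsilon x^{-\varepsilon}\log(1/x).$$

We have $\partial_kP=py_k(\omega(y_k)-\omega(t))\in[0,2y_k\omega(y_k)]$, with value zero at $y_k=0$. Define

$$\Psi(y)=f(y)-\alpha\sum_{k<n}y_k+30\alpha t,\qquad\alpha=\frac{\partial_1f(y_*)}{1+30\tau/\rho}.$$

Then $\nabla\Psi(y_*)=0$ and $0\le\alpha\le\tau\omega(\tau)=O(\varepsilon n^{1-p}\log n)$. Also $P(y_*)-1=\rho^2\omega(\rho)+\rho\tau\omega(\tau)$. Consequently

$$\alpha n^{1-1/p}=O(\varepsilon n^{-1/6}\log n)=\varepsilon\,o(1),\qquad\Psi(y_*)\le1+\varepsilon\,o(1). \tag{9}$$

We claim that $\Psi(y)\ge\Psi(y_*)$ for every unit vector $u$ when $n$ is large.

Consider first the region $\|y\|_p\le\delta$, where $\delta\le1/2$. In its interior,

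$$\nabla^2P=p\,\mathrm{diag}\big((p-1)\omega(y_k)-\varepsilon-\omega(t)\big)-p\varepsilon t^{-\varepsilon-2}yy^T\succeq\tfrac34\mathrm{diag}(\omega(y_k))-O(\varepsilon)I_n.$$

Cauchy–Schwarz and $y_k^2\omega(y_k)\le y_k^p$ give $\nabla P\nabla P^T\preceq4\delta^p\,\mathrm{diag}(\omega(y_k))$. Moreover, $1\le P\le2$, $\omega(y_k)\ge\varepsilon\log(1/\delta)$, and

$$\nabla^2f=\frac{P^{1/p-1}}p\Big(\nabla^2P-\frac{p-1}{pP}\nabla P\nabla P^T\Big).$$

So we can fix an absolute $\delta$ for which $\nabla^2f\succeq\varepsilon I_n$. Since $\nabla^2t=O(1)$ and $\alpha=\varepsilon\,o(1)$, the function $\Psi$ is convex on the region for large $n$. The region contains $y_*$, because $\|y_*\|_p=O(n^{-1/3})$. This proves the claim there.

If $\|y\|_p\ge\delta$, then (8) and convexity of $x\mapsto(1+\frac\varepsilon4x^p)^{1/p}$ give $f\ge1+c_0\varepsilon\|y\|_p$ for an absolute $c_0>0$. By Hölder's inequality and (9), $\Psi(y)\ge1+c_0\varepsilon\delta/2>\Psi(y_*)$ for large $n$. The claim follows.

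The entries of $y$ can be listed in any order. So if $\ell$ is a sum of at most $n-1$ of them,

$$\|u\|_p-f(y_*)\ge\alpha(\ell-\rho)+30\alpha(\rho-t). \tag{10}$$

*Step 2: summing over rows.* In row $m$ of $U$, mark one entry of largest magnitude $t_m$. Suppose the marks occupy $n-j$ columns. Let $\ell_m$ be the sum of the unmarked magnitudes of row $m$ in these columns. It has at most $n-1$ terms.

Change column signs so that each occupied column has a positive marked entry. At most $j$ marked entries are then negative. Since columns sum to zero, $\sum_m\ell_m\ge\sum_mt_m-2j$. With $D=n\rho-\sum_mt_m$, summing (10) gives

$$r(U)-nf(y_*)\ge\alpha(29D-2j).$$

If $j=0$, then $\sum_mt_m$ is at most the nuclear norm of $U$, which is $(n-1)/\rho=n\rho$. Hence $D\ge0$.

If $j\ge1$, a column with $\nu\ge2$ marks contributes at most $\sqrt\nu/\rho\le\nu-0.58(\nu-1)$ to $\sum_mt_m$ when $n$ is large. Hence $\sum_mt_m\le n-0.58j$. Since $n\rho\ge n-0.51$, we obtain $D\ge0.07j$.

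In both cases $29D\ge2j$, so $R=I_K$ is optimal. Taking $K_0$ to be the largest of the thresholds in the four cases completes the proof. ∎
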